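\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=28mm]{geometry}
\usepackage{amssymb,mathtools,lmodern}

\theoremstyle{plain}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\theoremstyle{remark}
\newtheorem{Remark}[Thm]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathrm B}
\newcommand{\K}{\mathrm K}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pqu}{\overline p}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}[1]{\mathopen]#1\mathclose[}
\newcommand{\oc}[1]{\mathopen]#1\mathclose]}
\newcommand{\co}[1]{\mathopen[#1\mathclose[}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title[Average conditional success probabilities]
{Confidence intervals for\\ average conditional success probabilities}
\author{Claude}
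\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that every distribution-free confidence band for a distribution
function, evaluated at the number of successes, is a confidence interval for the
average conditional success probability of arbitrarily dependent Bernoulli
trials, with its error probability at most doubled. The factor $2$ is best
possible. Conversely, every interval valid under arbitrary dependence is such a
band, up to a logarithmic factor in the error probability that does not depend
on the number of trials. The first result has versions, with the same factor,
for bounded observations and for sequentially observed trials with several
outcomes.
\end{abstract}

\maketitle

\section{Introduction and results}

This paper is concerned with confidence intervals, based on the number of
successes, for the average success probability of trials that may depend on
their past in any way. We show that the valid intervals are essentially the
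classical confidence bands for a distribution function (Theorems~\ref{Thm:main}
and~\ref{Thm:converse}), and we extend the validity part to bounded and to
categorical observations (Theorems~\ref{Thm:bounded} and~\ref{Thm:multi}).
For independent trials, Mattner and Tasto~\cite{MT} obtained the Buehler-optimal
one-sided intervals from a theorem of Hoeffding~\cite{Hoeffding}. These have been
proposed for dependent trials too, but are then invalid, see
Remark~\ref{Rem:failure}. Earlier valid bounds are discussed in
Remarks~\ref{Rem:threshold}, \ref{Rem:log}, and~\ref{Rem:Kato}.

Let $\B_p$ and $\B_{n,p}$ be the Bernoulli and binomial laws, and $\Phi$ the
standard normal distribution function. A \emph{Bernoulli chain with memory}, of
length $n\in\N$, is any sequence $X_1,\dots,X_n$ of $\{0,1\}$-valued random
variables adapted to a filtration $\F_0\subseteq\dots\subseteq\F_n$. We write
\begin{equation}\label{Eq:notation}
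 p_i\coloneqq\E(X_i\mid\F_{i-1}),\qquad S_i\coloneqq\sum_{j=1}^iX_j,\qquad
 \Lambda_i\coloneqq\sum_{j=1}^ip_j,\qquad \pqu\coloneqq\frac{\Lambda_n}n .
\end{equation}
The estimand $\pqu$ is random in general. It is the quantity to be bounded when
a device with memory is certified, for example in quantum
cryptography~\cite{BS,Kato}. By an \emph{interval} we mean a function $\K$ on
$\{0,\dots,n\}$ whose values are subintervals of $[0,1]$. Its worst error
probability is
\[
 \eps(\K)\coloneqq\sup\,\P\bigl(\pqu\notin\K(S_n)\bigr),
\]
the supremum being over all Bernoulli chains with memory of length $n$.

Now let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let
$N(t)\coloneqq\#\{j\colon U_j\le t\}$. Since $N(t)$ has the law $\B_{n,t}$, the
worst error probability of $\K$ in the binomial model is
$\sup_t\P(t\notin\K(N(t)))$. Moving the supremum inside, we get
\[
 \alpha(\K)\coloneqq\P\bigl(t\notin\K(N(t))\text{ for some }t\in[0,1]\bigr).
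\]
This is the error probability of $z\mapsto\K(n\widehat F_n(z))$ as a confidence
band for a continuous distribution function, where $\widehat F_n$ is the
empirical distribution function of an i.i.d.\ sample. Our main result says that
this one probability controls every kind of memory.

\begin{Thm}\label{Thm:main}
For every $n\in\N$ and every interval $\K$, we have
\[
 \eps(\K)\ \le\ 2\,\alpha(\K).
\]
The factor $2$ is best possible at every level: for $a\in\oo{0,\frac12}$ there
are intervals $\K_n$ on $\{0,\dots,n\}$ with $\alpha(\K_n)\to a$ and
$\eps(\K_n)\to2a$.
\end{Thm}

\begin{Thm}\label{Thm:converse}
There is an absolute constant $C$ such that, for every $n\in\N$, every interval
$\K$, and every $\eps\in\oc{0,1}$,
\[
 \eps(\K)\le\eps\quad\text{implies}\quad
 \alpha(\K)\ \le\ C\,\eps\,\bigl(\log(\e/\eps)\bigr)^{5/2}.
\]
\end{Thm}

So, for arbitrary sequences of lengths and intervals, $\eps(\K)\to0$ is
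equivalent to $\alpha(\K)\to0$, and then $\eps(\K)=\alpha(\K)^{1+o(1)}$.
All proofs are in Section~\ref{Sec:proofs}. Theorem~\ref{Thm:main} rests on an
exact embedding of any chain into a uniform sample (Lemma~\ref{Lem:embedding})
and on a median inequality for Dirichlet averages (Lemma~\ref{Lem:median}).

\begin{Remark}\label{Rem:bands}
If $\K(x)$ has the endpoints $l(x)\le r(x)$, with $0\in\K(0)$ and $1\in\K(n)$,
then, in terms of the order statistics $U_{x:n}$,
\[
 1-\alpha(\K)=\P\bigl(l(x)\le U_{x:n}\le r(x-1)\text{ for }x=1,\dots,n\bigr).
\]
This can be computed exactly, for example by the recursion of
No\'e~\cite{Noe}. In particular, the bands of Owen~\cite{Owen} and of D\"umbgen
and Wellner~\cite{DW}, taken at the level $(1+\beta)/2$, are $\beta$-confidence
intervals for $\pqu$ under arbitrary dependence.
\end{Remark}

\begin{Remark}\label{Rem:failure}
As in~\cite{MT}, we call $\K$ an \emph{upray} if each $\K(x)$ is some $[a,1]$ or
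$\oc{a,1}$, and \emph{isotone} if moreover $\K(x)\supseteq\K(y)$ for $x<y$.
For $\beta\in\oo{0,1}$ and $x\ge1$, the Clopper--Pearson upray has the value
$\oc{g_n(x),1}$, where $\B_{n,g_n(x)}(\{x,\dots,n\})=1-\beta$. If
$\beta\ge\frac34$, it agrees for $x\ge2$ with the optimal upray for independent
trials~\cite[Theorem~1.2]{MT}. Bancal and Sekatski~\cite[Section~VI]{BS} propose
to use the latter for chains with memory. This fails already for $n=3$. Let
$t<g_3(2)$ and $p_1=t$, and let $(p_2,p_3)$ be $(2t,0)$ if $X_1=1$ and $(t,t)$
otherwise. Then $\pqu=t$ and $\P(S_3\ge2)=3t^2-t^3$, which for $t$ near $g_3(2)$
exceeds $3g_3(2)^2-2g_3(2)^3=1-\beta$.

In fact the worst error probability tends to $1$ as $n\to\infty$. Take
$p_i=n^{-1/2}$ until $S_i\ge2$ and $\Lambda_i<ng_n(S_i)$ first hold, and $p_i=0$
afterwards. Without this switch, the values of $\Lambda$ at the first $k$
successes converge jointly in law to the arrival times
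$\Gamma_1,\dots,\Gamma_k$ of a unit rate Poisson process. Further, $ng_n(x)$
converges to the $(1-\beta)$-quantile of $\Gamma_x$, which is $x+O(\sqrt x)$.
The claim follows since $\liminf_x(\Gamma_x-x)/\sqrt x=-\infty$ almost surely.
\end{Remark}

\begin{Remark}\label{Rem:threshold}
Taking $\K(x)=[0,1]$ for $x<k$ and $\K(x)=\oc{t,1}$ for $x\ge k$ in
Theorem~\ref{Thm:main} gives
\begin{equation}\label{Eq:threshold}
 \P(S_n\ge k,\ \pqu\le t)\ \le\ 2\,\B_{n,t}(\{k,\dots,n\}).
\end{equation}
The closest earlier result we know is by Bentkus~\cite[Theorem~1.2]{Bentkus}. It
allows $[0,1]$-valued $X_i$, needs nonrandom $p_i$, and has the factor $\e$; he
also notes that no factor below $2$ is possible. Exponential bounds with random
$p_i$ go back to Freedman~\cite{Freedman73}, and were recently sharpened
in~\cite{Compensators}. By Remark~\ref{Rem:failure}, an inequality for one
threshold cannot simply be inverted when the estimand is random. The point of
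Theorem~\ref{Thm:main} is that it treats all thresholds together.
\end{Remark}

\begin{Remark}\label{Rem:log}
Some power of the logarithm is needed in Theorem~\ref{Thm:converse}. For the
Kolmogorov band $\K(x)=\{t\in[0,1]\colon|x-nt|\le z\sqrt n/2\}$ we have
$\lim_n\alpha(\K)\ge\e^{-z^2/2}$, while Pinelis'~\cite{Pinelis} refinement of the
Azuma--Hoeffding inequality gives $\eps(\K)\le11.4\,\Phi(-z)$. Thus
Theorem~\ref{Thm:main} is not sharp for each individual $\K$, and the best
exponent in Theorem~\ref{Thm:converse} lies in $[\frac12,\frac52]$. We have not
determined it.
\end{Remark}

The next theorem uses the notation~\eqref{Eq:notation} for bounded observations.
It shows that Bernoulli chains are least favourable among these, up to one
success.

\begin{Thm}\label{Thm:bounded}
Let $\K$ be an isotone upray on $\{0,\dots,n\}$, and put
$\K(-1)\coloneqq[0,1]$. For all adapted $X_1,\dots,X_n$ with values in $[0,1]$,
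we then have
\[
 \P\bigl(\pqu\notin\K(\lfloor S_n\rfloor-1)\bigr)\ \le\ \eps(\K)\ \le\ 2\,\alpha(\K).
\]
\end{Thm}

\begin{Remark}\label{Rem:Kato}
Upper bounds follow by passing to $1-X_i$, and two-sided ones by intersection.
We do not know whether the bound $2\alpha(\K)$ holds for every $\K$ without the
shift by one. In the same setting, Kato~\cite{Kato} bounds $S_n-\Lambda_n$ by
affine functions of $S_n$, and Howard et al.~\cite{Howard} obtain curved
boundaries by mixing or stitching exponential supermartingales.
Theorem~\ref{Thm:bounded} admits any isotone boundary. Kato~\cite[Section~6]{Kato}
asks whether the envelope $z\sqrt{S_n(n-S_n)/n}$ of his boundaries can be used.
For fixed $z$ it cannot, by the second argument in Remark~\ref{Rem:failure}. The
bands of~\cite{DW}, which widen this shape by an iterated logarithm towards both
ends, can.
\end{Remark}

Finally, let $d\ge2$, let $e_1,\dots,e_d$ be the unit vectors of $\R^d$, and let
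$\Delta$ be their convex hull. With independent unit rate Poisson processes
$\Pi_1,\dots,\Pi_d$, we put $\Pi(t)\coloneqq(\Pi_1(t_1),\dots,\Pi_d(t_d))$ and
$|t|\coloneqq t_1+\dots+t_d$ for $t\in\co{0,\infty}^d$.

\begin{Thm}\label{Thm:multi}
For $x\in\N_0^d$, let $\K(x)$ be a closed convex subset of $\Delta$. For every
adapted sequence $X_1,X_2,\dots$ with values in $\{e_1,\dots,e_d\}$, we then have
\[
 \P\Bigl(\tfrac{\Lambda_n}n\notin\K(S_n)\text{ for some }n\in\N\Bigr)
 \ \le\ 2\,\P\Bigl(\tfrac t{|t|}\notin\K(\Pi(t))\text{ for some }t\ne0\Bigr).
\]
\end{Thm}

\begin{Remark}
For $\theta\in\Delta$, the jumps of $s\mapsto\Pi(s\theta)$ are i.i.d.\ with mean
$\theta$. So the right hand side again involves the error in the i.i.d.\ model,
taken simultaneously over all parameters, and the factor does not grow with $d$.
For a fixed length $n$, put $\K(x)=\Delta$ unless $|x|=n$.
\end{Remark}

\begin{Remark}
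Representing dependent events by Poisson processes is an old idea, see
Meyer~\cite{Meyer} and Freedman~\cite{Freedman74}. The embedding used for
Theorem~\ref{Thm:multi} is a discrete case of Meyer's time change, and
Lemma~\ref{Lem:embedding} is a counterpart for a sample of fixed size. The
distribution function of the Dirichlet average in Lemma~\ref{Lem:median} is the
test statistic of Gaffke~\cite{Gaffke}, here applied to the unobserved $p_i$; we
do not use the validity of his test. For vectors of zeros and ones, that lemma
reduces to a classical fact on binomial medians, see~\cite{JS}.
\end{Remark}

\section{Proofs of the theorems}\label{Sec:proofs}

Throughout, $E_1,E_2,\dots$ are independent standard exponential variables,
independent of the filtration under consideration. For given $n$, we put
\[
 \Gamma\coloneqq E_1+\dots+E_{n+1},\qquad D_i\coloneqq E_i/\Gamma .
\]
Then $(D_1,\dots,D_{n+1})$ is uniform on the unit simplex and independent of
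$\Gamma$. Given a Bernoulli chain with memory, let
\[
 L_i\coloneqq\sum_{j=1}^ip_jD_j,\qquad
 R_i\coloneqq1-\sum_{j=1}^i(1-p_j)D_j,\qquad
 Z_i\coloneqq\begin{cases}L_i&\text{if }X_i=1,\\R_i&\text{if }X_i=0.\end{cases}
\]
One may think of searching $[0,1]$ from both ends, with the speeds $p_i$ and
$1-p_i$, until the next sample point $Z_i$ is met. The trial is a success if
this happens at the left end.

\begin{Lem}\label{Lem:embedding}
Given $\F_0$, the random measure $\sum_{i=1}^n\delta_{Z_i}$ has the law of
$\sum_{i=1}^n\delta_{U_i}$.
\end{Lem}

\begin{proof}
We use induction, the case $n=0$ being void. Let $Z'_2,\dots,Z'_n$ be
constructed in the same way from $X_2,\dots,X_n$, the filtration
$(\F_i)_{i\ge1}$, and $E_2,\dots,E_{n+1}$. Then
\[
 Z_i=p_1D_1+(1-D_1)Z_i'\qquad\text{for }i\ge2,
\]
and $D_1$ is independent of $\F_n$ and the $Z_i'$ jointly. By the induction
hypothesis, the conditional law in question is therefore as follows, with
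$p=p_1$. Draw $X_1\sim\B_p$ and $D_1\sim\mathrm{Beta}(1,n)$ independently. Put
one point at the left or right end of $[pD_1,1-(1-p)D_1]$, according as $X_1=1$
or $X_1=0$, and put $n-1$ independent uniform points into this interval.

A uniform sample has this description for every $p\in[0,1]$. Indeed, let
$Y_j\sim\B_p$ and uniform $V_j$ be all independent, and set $U_j=pV_j$ if
$Y_j=1$ and $U_j=1-(1-p)V_j$ if $Y_j=0$. The $U_j$ are independent and uniform.
If $V_J$ is the least of the $V_j$, then $Y_J\sim\B_p$ and
$V_J\sim\mathrm{Beta}(1,n)$ are independent. Given $(J,Y_J,V_J)$, the other
$U_j$ are independent and uniform on $[pV_J,1-(1-p)V_J]$.
\end{proof}

\begin{Lem}\label{Lem:median}
For $n\in\N$ and $a\in\co{0,\infty}^n$ with arithmetic mean $\overline a$, we have
\[
 Q(a)\coloneqq\P\Bigl(\sum_{i=1}^na_iD_i\le\overline a\Bigr)\ \ge\ \frac12 .
\]
\end{Lem}

\begin{proof}
We may assume $a\ne0$. The main step is to show that $Q(a)\ge Q(b)$ for
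$b\coloneqq(a,0)\in\co{0,\infty}^{n+1}$.

Let $F_a$ and $f_a$ be the distribution function and the density of
$T_a\coloneqq\sum_{i=1}^na_iD_i$, and define $T_b,F_b,f_b$ likewise, with $n+1$
in place of $n$. Both densities belong to linear images of uniform laws on
simplices. So they are log-concave, bounded, and continuous on $\oo{0,\max a}$.
The variable $T_b$ is distributed as $T_a$ times an independent
$\mathrm{Beta}(n+1,1)$ variable. Hence
$F_b(s)=(n+1)s^{n+1}\int_s^\infty F_a(u)u^{-n-2}\dd u$ and
\begin{equation}\label{Eq:knot}
 sF_b'(s)=(n+1)\bigl(F_b(s)-F_a(s)\bigr)\qquad\text{for }s>0.
\end{equation}

We claim that $F_b$ is concave on $\co{\overline b,\infty}$. Fix
$s\in\co{\overline b,\max a}$, and put $c_i\coloneqq b_i-s$ and
\[
 Y\coloneqq\sum_{i=1}^{n+1}c_iE_i=\Gamma\,(T_a-s).
\]
We have $c_i\ge-s$ and $\sum c_i\le0$. Since both signs occur among the $c_i$,
the density $\varphi$ of $Y$ is positive, continuous, and log-concave. Let
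\[
 h(c)\coloneqq\int_0^\infty\varphi(-cu)\,\e^{-u}\dd u
\]
be the density of $Y+cE_{n+2}$ at $0$. From $\E\,\Gamma^{-1}=1/n$ we get
$f_a(s)=nh(0)$, and in the same way $f_b(s)=(n+1)h(-s)$.
Differentiating~\eqref{Eq:knot} yields
\[
 sf_b'(s)=nf_b(s)-(n+1)f_a(s)=n(n+1)\bigl(h(-s)-h(0)\bigr).
\]
So we have to show $h(-s)\le h(0)$. For test functions $\psi$, we have
$\E\,E_i\psi(Y)=\E\,\psi(Y+c_iE_{n+2})$, hence
$\E\,Y\psi(Y)=\sum c_i\,\E\,\psi(Y+c_iE_{n+2})$. Comparing the continuous
densities on both sides at $0$ gives $\sum c_ih(c_i)=0$, and so
\begin{equation}\label{Eq:sizebias}
 \sum_{i=1}^{n+1}c_i\bigl(h(c_i)-h(0)\bigr)\ \ge\ 0 .
\end{equation}
Suppose that $h(-s)>h(0)$. Then $\varphi(x)>\varphi(0)$ for some $x>0$. By
log-concavity, $\varphi<\varphi(0)$ on $\oo{-\infty,0}$, and
$\{\varphi>\varphi(0)\}=\oo{0,x_0}$ for some finite $x_0$. The first property
gives $h(c)<h(0)$ for $c>0$. For $-s\le c<0$, the function
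$r(x)\coloneqq\e^{x/s-x/|c|}$ is nonincreasing, and the second property gives
\[
 |c|\bigl(h(c)-h(0)\bigr)
 =\int_0^\infty\bigl(\varphi(x)-\varphi(0)\bigr)r(x)\e^{-x/s}\dd x
 \ge r(x_0)\,s\bigl(h(-s)-h(0)\bigr)>0 .
\]
Thus each term with $c_i\neq0$ in~\eqref{Eq:sizebias} is negative, a
contradiction. As $F_b=1$ on $\co{\max a,\infty}$, the claim follows.

Since $\overline b-\overline a=-\overline a/(n+1)$, equation~\eqref{Eq:knot} and
the concavity now yield
\[
 Q(a)=F_a(\overline a)
 =F_b(\overline a)+(\overline b-\overline a)F_b'(\overline a)
 \ \ge\ F_b(\overline b)=Q(b).
\]

To finish, note that
\begin{equation}\label{Eq:Q}
 Q(a)=\P\Bigl(\sum_{i=1}^n(a_i-\overline a)(E_i-1)\le\overline aE_{n+1}\Bigr).
\end{equation}
So appending a coordinate $\overline a$ does not change $Q$. Let $a^{(m)}$ arise
from $a$ by appending first $m$ coordinates $\overline a$ and then $m$ zeros.
Then $Q(a)\ge Q(a^{(m)})$. In~\eqref{Eq:Q} for $a^{(m)}$, all coefficients stay
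bounded and the variance of the sum tends to infinity. Hence
$Q(a^{(m)})\to\frac12$ by the central limit theorem.
\end{proof}

For a set $J\subseteq[0,1]$, we write $t<J$ if $t<u$ for all $u\in J$, and
define $t>J$ likewise. If $J$ is convex and $t\notin J$, then $t<J$ or $t>J$.

\begin{proof}[Proof of Theorem~\ref{Thm:main}]
Given a chain, we may by Lemma~\ref{Lem:embedding} take
$N(t)=\#\{i\colon Z_i\le t\}$. Let $A$ be the event that $t\notin\K(N(t))$ for
some $t$, so that $\P(A)=\alpha(\K)$. We have
$L_1\le\dots\le L_n<R_n\le\dots\le R_1$, because $R_n-L_n=D_{n+1}$, and therefore
\[
 N(t)=S_n\qquad\text{for }t\in\co{L_n,R_n}.
\]
We condition on $\F_n$, which fixes $S_n$ and the $p_i$ and leaves the law of
the $D_i$ unchanged.

If $\pqu<\K(S_n)$, then $L_n\le\pqu$ implies $A$, with $t=L_n$. By
Lemma~\ref{Lem:median} with $a_i=p_i$, this has conditional probability at least
$\frac12$. If $\pqu>\K(S_n)$ and $\pqu<1$, then $R_n>\pqu$ implies $A$, with
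$t=\max\{L_n,\pqu\}$. This also has conditional probability at least $\frac12$,
by Lemma~\ref{Lem:median} with $a_i=1-p_i$, since $R_n$ then has a continuous
law. If $\pqu=1\notin\K(S_n)$, then $S_n=n=N(1)$ almost surely, and $A$ occurs
with $t=1$. Altogether $\P(A\mid\F_n)\ge\frac12$ on $\{\pqu\notin\K(S_n)\}$, and
the inequality follows by taking expectations.

For the sharpness, let $\Phi(-z)=a$ and
$k\coloneqq\lceil(n+z\sqrt n)/2\rceil$ with $n$ large, and let $\K_n$ be the
upray of Remark~\ref{Rem:threshold} with $t=\frac12$. Then
$\alpha(\K_n)=\P(N(\frac12)\ge k)\to a$. Toss a fair coin until the first
$i\le n$, if any, with $S_i-i/2\ge k-n/2$. At this time $k-S_i\le(n-i)/2$.
Continue with $(k-S_i)_+$ trials of success probability $1$, and give the
remaining trials success probability $0$. Then $S_n\ge k$ and $\pqu\le\frac12$.
The probability that such an $i$ exists tends to $2\Phi(-z)$, by the reflection
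principle and the central limit theorem. Together with the inequality just
proved, this gives $\eps(\K_n)\to2a$.
\end{proof}

For Theorem~\ref{Thm:converse} we need the Kullback--Leibler divergence
\[
 H(y,t)\coloneqq y\log\frac yt+(1-y)\log\frac{1-y}{1-t}
 =\int_y^t\frac{v-y}{v(1-v)}\dd v
\]
for $y\in[0,1]$ and $t\in\oo{0,1}$, and the function
$\logit t\coloneqq\log(t/(1-t))$. The following lemma is essentially
from~\cite{DW}; we include its short proof.

\begin{Lem}\label{Lem:window}
Let $\eta>1$ and $0<t_1<t_2<1$ with $\logit t_2-\logit t_1\le1/\eta$. Then
\[
 \P\bigl(nH(N(t)/n,t)\ge\eta\text{ for some }t\in[t_1,t_2]\bigr)\ \le\ 2\e^{1-\eta}.
\]
\end{Lem}

\begin{proof}
For $t\in[t_1,t_2]$, $y<t$, and $\rho\coloneqq t_1/t$, we have
\[
 H(\rho y,t_1)=\int_y^t\frac{\rho\,(v-y)}{v(1-\rho v)}\dd v
 \ \ge\ \frac{\rho(1-t)}{1-t_1}H(y,t)\ \ge\ \e^{-1/\eta}H(y,t).
\]
So if the event in question occurs at a $t$ with $N(t)<nt$, then
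$M_t\coloneqq t_1N(t)/(nt)$ satisfies $M_t<t_1$ and $nH(M_t,t_1)\ge\eta-1$. Now
$(M_t)$ is a reverse martingale with $nM_{t_1}\sim\B_{n,t_1}$. Doob's inequality
for $\e^{-\lambda M_t}$, optimized in $\lambda>0$, gives
$\P(\inf_tM_t\le y)\le\e^{-nH(y,t_1)}$ for $0\le y<t_1$. Hence this case has
probability at most $\e^{1-\eta}$. The case $N(t)>nt$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:converse}]
We may assume $\eps\le10^{-3}$. All constants implied by $O$ are absolute.
Replacing $\K$ by $x\mapsto1-\K(n-x)$ does not change $\eps(\K)$ and, up to null
sets, corresponds to reflecting the uniform sample. We refer to this as symmetry.

Any chain can be continued with success probabilities $0$ after a stopping time.
Hence every chain satisfies
\begin{equation}\label{Eq:stop}
 \P\bigl(\Lambda_i/n\notin\K(S_i)\text{ for some }i\in\{0,\dots,n\}\bigr)\le\eps .
\end{equation}
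Applied to the constant $p_i=t$, this gives the first of the implications
\begin{equation}\label{Eq:tails}
 \begin{aligned}
 t<\K(x)&\ \Rightarrow\ \B_{n,t}(\{x,\dots,n\})\le\eps,\\
 t>\K(x)&\ \Rightarrow\ \B_{n,t}(\{0,\dots,x\})\le\eps,
 \end{aligned}
\end{equation}
and the second follows by symmetry. In particular,
\begin{equation}\label{Eq:K0}
 \bigl[0,\tfrac1{2n}\bigr]\subseteq\K(0).
\end{equation}
Let $\tau\coloneqq\eps^3/2$. By symmetry, it suffices to bound the probability
that $t\notin\K(N(t))$ for some $t\in[\tau,1-\tau]$, and the corresponding
probability for $[0,\tau]$.

\emph{The range $[\tau,1-\tau]$.} By Zubkov and Serov~\cite{ZS}, each of the two
tail probabilities in~\eqref{Eq:tails} is at least
$\Phi(-\sqrt{2nH(x/n,t)})$. So $t\notin\K(x)$ implies
$nH(x/n,t)\ge\eta\coloneqq\Phi^{-1}(\eps)^2/2$. The usual normal tail bounds give
$1<\eta\le\log(1/\eps)$ and $\e^{-\eta}=O(\eps\sqrt\eta)$. The range is covered
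by $O(\eta\log(1/\tau))$ intervals as in Lemma~\ref{Lem:window}, and hence
contributes $O(\eps\log^{5/2}(1/\eps))$.

\emph{The range $[0,\tau]$.} We show that it contributes $O(\eps)$. If
$n\le\eps^{-2}$, then $[0,\tau]\subseteq\K(0)$ by~\eqref{Eq:K0}, and
$\P(N(\tau)>0)\le n\tau\le\eps$. So let $n>\eps^{-2}$, and put
\[
 \delta\coloneqq\frac{\eps^{5/2}}{\sqrt n},\qquad
 p_i\coloneqq\eps^3\Bigl(\frac in\Bigr)^{2/3},\qquad
 p_i^-\coloneqq(p_i-5\delta)_+,\qquad p_i^+\coloneqq p_i+8\delta .
\]
Write $\Lambda_i^\pm$ for the partial sums of the $p_i^\pm$. Let the
$X_i\sim\B_{p_i}$ be independent, and realize $N$ by Lemma~\ref{Lem:embedding}.
Then, with $L_0=0$,
\begin{equation}\label{Eq:left}
 N(t)=S_i\qquad\text{for }t\in\co{L_i,L_{i+1}}\text{ and }0\le i<n .
\end{equation}

Since $\sum1/p_i\le3n/\eps^3$, the $\chi^2$-divergence of
$\bigotimes\B_{p_i^\pm}$ from $\bigotimes\B_{p_i}$ is
\[
 \prod_{i=1}^n\Bigl(1+\frac{(p_i^\pm-p_i)^2}{p_i(1-p_i)}\Bigr)-1
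 \ \le\ \exp(384\,\eps^2)-1 .
\]
The total variation distances are thus $O(\eps)$. Applying~\eqref{Eq:stop} to
the two independent chains with the parameters $p^\pm$, we see that our chain
satisfies, with probability $1-O(\eps)$,
\begin{equation}\label{Eq:sandwich}
 \bigl[\Lambda_i^-/n,\ \Lambda_i^+/n\bigr]\subseteq\K(S_i)\qquad\text{for }0\le i\le n .
\end{equation}

Next, the H\'ajek--R\'enyi inequality~\cite{HR} gives
\[
 \P\Bigl(\Bigl|\sum_{j=1}^ip_j(E_j-1)\Bigr|>\delta i\text{ for some }i\le n\Bigr)
 \le\sum_{j=1}^n\frac{p_j^2}{\delta^2j^2}\le\frac{3\eps^6}{n\delta^2}=3\eps .
\]
Further, $n/\Gamma$ has mean $1$ and variance $1/(n-1)$, so that
$|n/\Gamma-1|\le(n\eps)^{-1/2}\le1$ with probability at least $1-2\eps$. As
$\Lambda_i(n\eps)^{-1/2}\le\delta i$, we obtain, with probability at least
$1-5\eps$,
\begin{equation}\label{Eq:close}
 |nL_i-\Lambda_i|\le3\delta i\qquad\text{for }0\le i\le n .
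\end{equation}

Assume~\eqref{Eq:sandwich} and~\eqref{Eq:close}, and let $1\le i<n$. If
$p_i\le5\delta$, then $\Lambda_i^-=0$, and otherwise
\[
 \Lambda_i-\Lambda_i^-=\sum_{j=1}^i\min\{p_j,5\delta\}
 \ge5\delta\sum_{j=1}^i(j/i)^{2/3}\ge3\delta i .
\]
In both cases $\Lambda_i^-\le nL_i$. From $p_j\le\delta j$ we get
$nL_{i+1}\le\Lambda_i+4\delta(i+1)\le\Lambda_i^+$, and also
$nL_1\le4\delta\le\frac12$. Hence \eqref{Eq:K0}, \eqref{Eq:left},
and~\eqref{Eq:sandwich} yield $t\in\K(N(t))$ for all $t\in\co{0,L_n}$. Finally,
$L_n\ge\frac35\eps^3-3\delta\ge(\frac35-3\sqrt\eps)\eps^3>\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:bounded}]
By Theorem~\ref{Thm:main}, only the first inequality needs proof. Put
$\K(x)\coloneqq[0,1]$ for integers $x<0$ and $\K(x)\coloneqq\K(n)$ for integers
$x>n$, and let
\[
 A\coloneqq\bigl\{(x,\lambda)\in\R\times\co{0,\infty}\colon
 \lambda/n\in[0,1]\setminus\K(\lfloor x\rfloor-1)\bigr\}.
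\]
Membership in $A$ is preserved by increasing $x$ or decreasing $\lambda$. For
$m\in\N_0$, to be read as the number of remaining trials, let
\[
 b_m(\lambda)\coloneqq\inf\bigl\{x\colon(x+y,\lambda+y)\in A
 \text{ for some }y\in[0,m]\bigr\}\ \in\ \oc{-\infty,\infty}.
\]
Then $b_m$ is nondecreasing, and
\begin{equation}\label{Eq:barrier}
 b_{m-1}(\lambda+p)\ge b_m(\lambda)+p\qquad\text{for }m\ge1\text{ and }p\in[0,1].
\end{equation}

We define functions $w_m$ recursively. Let $u_0\coloneqq0$ and, for $m\ge1$,
\[
 u_m(x,\lambda)\coloneqq\sup_{p\in[0,1]}
 \bigl(p\,w_{m-1}(x+1,\lambda+p)+(1-p)\,w_{m-1}(x,\lambda+p)\bigr).
\]
Write $b=b_m(\lambda)$. If $b=\infty$, put $w_m(\cdot,\lambda)\coloneqq0$;
by~\eqref{Eq:barrier}, also $u_m(\cdot,\lambda)=0$ in this case. If $b<\infty$,
let $w_m(\cdot,\lambda)$ agree with $u_m(\cdot,\lambda)$ on $\oc{-\infty,b-1}$
and be affine on $\co{b-1,\infty}$, with the value $1$ at $b$.

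We claim that $w_m(\cdot,\lambda)$ is finite, nonnegative, nondecreasing, and
convex, and that
\begin{equation}\label{Eq:uw}
 u_m(x,\lambda)\le w_m(x,\lambda)\le1\qquad\text{for }x\le b_m(\lambda).
\end{equation}
This is clear if $m=0$ or $b=\infty$. In the induction step, $u_m(\cdot,\lambda)$
is nonnegative, nondecreasing, and convex, as a supremum of such functions. If
$b'\coloneqq b_{m-1}(\lambda+p)$ is finite, then the expression under the
supremum equals $1$ at $x=b'-p$, because $w_{m-1}(\cdot,\lambda+p)$ is affine on
$\co{b'-1,\infty}$. If $b'=\infty$, the expression vanishes. As $b\le b'-p$, we
get $u_m(b,\lambda)\le1$. So the affine piece of $w_m$ lies above the chord of
$u_m$ over $[b-1,b]$ and has at least its slope. This proves the claim.

Let $v_m\coloneqq\min\{w_m,1\}$. For $m\ge1$ and $x\le b_m(\lambda)-1$, we get
from~\eqref{Eq:barrier} and~\eqref{Eq:uw} that
\begin{equation}\label{Eq:Bellman}
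 v_m(x,\lambda)=\sup_{p\in[0,1]}
 \bigl(p\,v_{m-1}(x+1,\lambda+p)+(1-p)\,v_{m-1}(x,\lambda+p)\bigr).
\end{equation}
Inductively, $v_m(x,\lambda')\le v_m(x,\lambda)$ for $\lambda'>\lambda$. Indeed,
this follows from~\eqref{Eq:Bellman} for $x\le b_m(\lambda)-1$, then by convexity
for $x\le b_m(\lambda)$, and it is trivial for larger $x$. Being also continuous
in $x$, the function $v_m$ is Borel measurable.

If $X$ is $[0,1]$-valued with mean $p$, then
$\E\,v_{m-1}(x+X,\lambda+p)\le v_m(x,\lambda)$. For $x\le b_m(\lambda)$ this
follows from the convexity of $w_{m-1}$ and~\eqref{Eq:uw}, and otherwise the
right hand side is $1$. Thus $v_{n-i}(S_i,\Lambda_i)$ is a supermartingale. Since
$v_0=1$ on $A$, we obtain
\[
 \P\bigl(\pqu\notin\K(\lfloor S_n\rfloor-1)\bigr)
 =\P\bigl((S_n,\Lambda_n)\in A\bigr)\le v_n(0,0).
\]

For integers $k$, let $\pi_m(k,\lambda)$ be the supremum of
$\P((k+1+S_m,\lambda+\Lambda_m)\in A)$ over the Bernoulli chains with memory of
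length $m$, each taken with its natural filtration. Then
$\pi_n(0,0)\le\eps(\K)$, and it remains to show
$v_m(k,\lambda)\le\pi_m(k,\lambda)$. If $k>b_m(\lambda)-1$, then
$(k+1+y,\lambda+y)\in A$ for some $y\in[0,m]$, and the same holds with
$\lfloor y\rfloor$ in place of $y$. A deterministic chain then shows that
$\pi_m(k,\lambda)=1$. If $k\le b_m(\lambda)-1$, then $v_m(k,\lambda)=0$ for
$m=0$. For $m\ge1$ we conclude by induction from~\eqref{Eq:Bellman}, since
$\pi_m$ satisfies the same recursion, by conditioning on the first trial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:multi}]
Let $\sigma$ be a bounded stopping time, and let
$T_i\coloneqq\sum_{l=1}^iE_lp_l\in\co{0,\infty}^d$. Let $\Pi'_1,\dots,\Pi'_d$ be
unit rate Poisson processes, independent of each other and of everything else.
Define a counting process $\Pi_j$ by giving it the points $T_{i,j}$ with
$i\le\sigma$ and $X_i=e_j$, followed by the points of $\Pi'_j$ shifted by
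$T_{\sigma,j}$.

Given $\F_0$, the $\Pi_j$ are independent unit rate Poisson processes. We prove
this by induction on the bound for $\sigma$, the claim being trivial on
$\{\sigma=0\}$. On $\{\sigma\ge1\}$, let $\Pi''$ be constructed from the trials
after the first. By the induction hypothesis, it has the asserted law given
$\F_1$ and $E_1$. We obtain $\Pi$ by shifting each $\Pi''_j$ by $E_1p_{1,j}$ and
adding the point $E_1p_{1,j}$ for the $j$ with $X_1=e_j$. But independent Poisson
processes decompose in just this way: if they are run at the speeds
$p_{1,1},\dots,p_{1,d}$, then the time of the first jump is standard exponential,
its type is independent of it and has the probabilities $p_{1,j}$, and
afterwards all processes start afresh.

Now fix $m\in\N$, and let $\sigma$ be the first $n\ge1$ with
$\Lambda_n/n\notin\K(S_n)$, or $m$ if there is no such $n\le m$. With $E'_j$
denoting the first point of $\Pi'_j$, we have $\Pi(t)=S_\sigma$ on the box
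$W\coloneqq\prod_j\co{T_{\sigma,j},T_{\sigma,j}+E'_j}$. Condition on $\F_m$, and
suppose that $\theta\coloneqq\Lambda_\sigma/\sigma\notin\K(S_\sigma)$. There is a
$v\in\R^d$ with $\langle v,\theta'\rangle>\langle v,\theta\rangle$ for all
$\theta'\in\K(S_\sigma)$. Adding a constant to its coordinates, we may assume
that $v\ge0$ and $v_j=0$ for some $j$. The point
$t\coloneqq T_\sigma+E'_je_j$ lies in the closure of $W$, and
\[
 \Bigl\langle v,\frac t{|t|}\Bigr\rangle
 =\frac{\sum_{i=1}^\sigma\langle v,p_i\rangle E_i}{E_1+\dots+E_\sigma+E'_j}.
\]
By Lemma~\ref{Lem:median}, this is at most $\langle v,\theta\rangle$ with
conditional probability at least $\frac12$. In that case
$t/|t|\notin\K(S_\sigma)$, and since $\K(S_\sigma)$ is closed, the same holds for
some nonzero point of $W$. Taking expectations and letting $m\to\infty$ completes
the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Freedman73} D. Freedman, Another note on the Borel--Cantelli lemma and
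the strong law, with the Poisson approximation as a by-product,
\emph{Ann. Probab.} \textbf{1} (1973), 910--925.
\end{thebibliography}

\end{document}
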